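# Rademacher Chaos Complexities for Products and Compositions of Learned Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalization in kernel learning is governed by the Rademacher chaos complexity of the candidate kernels. Convex combinations leave this quantity unchanged. For products and nonlinear maps of general kernel families, existing estimates count parameters or feature dimensions, or lose a square root in the rate. We first prove that the square root of the chaos complexity, maximized over subsamples, is subadditive under products of arbitrarily many families, up to a factor polylogarithmic in the sample size. The only assumption is that the kernels are bounded by one. We then determine, up to such factors, the worst-case effect of every power series with nonnegative coefficients. In particular, a Gaussian kernel machine on a learned normalized representation inherits the generalization rate of linear predictors on that representation, in any dimension. Finally, deep Gaussian kernel machines of infinite width have complexity polynomial in the Schatten 4-norms of their layers, and the exponent 4 cannot be increased.

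**Keywords:** learning the kernel, Rademacher chaos, product kernels, contraction principle, deep kernel learning

## 1 Introduction

A large literature lets the data choose the kernel of a kernel machine (Lanckriet et al., 2004; Micchelli and Pontil, 2005). Write $\mathbb N_n=\{1,\dots,n\}$. Given an i.i.d. sample $\mathbf z=\{(x_i,y_i):i\in\mathbb N_n\}$ in $X\times\{\pm1\}$, a loss $\phi$ and a family $\mathcal K$ of candidate kernels, one computes

$$f_{\mathbf z}=\arg\min_{K\in\mathcal K}\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i\in\mathbb N_n}\phi(y_if(x_i))+\lambda\|f\|_K^2\Big\},\tag{1}$$

where $\mathcal H_K$ is the reproducing kernel Hilbert space of $K$. Ying and Campbell (2010) reduced the generalization analysis of (1) to the Rademacher chaos complexity of $\mathcal K$, which they bounded by the pseudo-dimension. They also observed that this complexity is invariant under convex hulls. That rule let them treat all radial basis kernels without computing a pseudo-dimension.

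Convex combination is one of the two basic ways to build kernels. The other is multiplication. Together they produce polynomial combinations of kernels (Cortes et al., 2009), kernel grammars (Duvenaud et al., 2013), layered kernels (Cho and Saul, 2009) and Gaussian kernels on learned representations (Wilson et al., 2016). This raises a basic question. If several families can be learned at known rates, at what rate can their products and compositions be learned?

For scalar function classes, such questions are settled by the contraction principle. A kernel family, however, is a class of Hilbert-valued feature maps $\Phi$, and its complexity measures $\sup_\Phi\|\sum_i\varepsilon_i\Phi(x_i)\|$. Lipschitz maps do not contract this quantity (Maurer, 2016). For instance, the maps $\Phi(x_i)=\pm e_i$ all have the same Gram matrix, yet composing them with the distance to $\{e_1,\dots,e_n\}$ gives every vector in $\{0,\sqrt2\}^n$.

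We show that the operations used to build kernels escape this obstruction. Up to logarithms, they affect arbitrary kernel families no more than they affect families of rank-one kernels.

Section 2 states the results. Section 3 develops a randomized description of kernel classes, which Section 4 uses to prove the main theorems. Section 5 derives the applications. Earlier work is discussed in Section 6, and open questions are listed in Section 7.

## 2 Main Results

All kernels are real and positive semidefinite, with $K(x,x)\le1$. We put $L=\ln(en)$, and $C$ denotes an absolute constant that may change between occurrences. The vectors $\varepsilon$ and $g$ have independent Rademacher and standard Gaussian coordinates, respectively.

### 2.1 Main Theorems

**Definition 1** *Let $\mathbf x=(x_1,\dots,x_n)\in X^n$. For nonempty $I\subseteq\mathbb N_n$, put*

$$\hat{\mathcal U}_I(\mathcal K)=\frac1{|I|}\mathbb E_\varepsilon\sup_{K\in\mathcal K}\Big|\sum_{i,i'\in I,\ i<i'}\varepsilon_i\varepsilon_{i'}K(x_i,x_{i'})\Big|.$$

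*The hereditary chaos complexity of $\mathcal K$ is*

$$\mathcal V_{\mathbf x}(\mathcal K)=\max_I\big(1+2\hat{\mathcal U}_I(\mathcal K)\big)^{1/2}.$$

Thus $\hat{\mathcal U}_I$ is the Rademacher chaos complexity of Ying and Campbell on the subsample $I$. Any bound for it that is uniform over samples of size at most $n$ also bounds $\mathcal V_{\mathbf x}$. We have $1\le\mathcal V_{\mathbf x}\le\sqrt n$, and taking mixtures of kernels does not change $\mathcal V_{\mathbf x}$. A second moment computation gives $\hat{\mathcal U}_I\le1$ for a single kernel.

We identify a kernel with its Gram matrix on $\mathbf x$. Separating the diagonal gives

$$\mathcal Q_I(\mathcal K)\le1+2\hat{\mathcal U}_I(\mathcal K)\le2+\mathcal Q_I(\mathcal K),\qquad \mathcal Q_I(\mathcal K):=\frac1{|I|}\mathbb E\sup_{K\in\mathcal K}\varepsilon_I^\top K\varepsilon_I,\tag{2}$$

where $\varepsilon_I$ equals $\varepsilon$ on $I$ and vanishes elsewhere.

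Let $\mathcal K_1\cdots\mathcal K_m$ be the family of all pointwise products $K_1\cdots K_m$ with $K_j\in\mathcal K_j$.

**Theorem 1** *For every $m$, all kernel families $\mathcal K_1,\dots,\mathcal K_m$ and every $\mathbf x\in X^n$,*

$$\mathcal V_{\mathbf x}(\mathcal K_1\cdots\mathcal K_m)\le CL^9\sum_{j\in\mathbb N_m}\mathcal V_{\mathbf x}(\mathcal K_j).$$

*When $m=2$, the factor $L^9$ can be replaced by $L$.*

The factor in front of the sum does not depend on $m$, which is what allows sharp results for infinite series. We call

$$\Psi(t_1,\dots,t_m)=\sum_{\alpha\in\mathbb Z_+^m}a_\alpha t_1^{\alpha_1}\cdots t_m^{\alpha_m},\qquad a_\alpha\ge0,\quad\sum_\alpha a_\alpha=1,$$

a *kernel operation*. Up to normalization, these are the classical entrywise maps that preserve positive semidefiniteness in all dimensions. See Schoenberg (1942) for continuous functions on $[-1,1]$ and FitzGerald et al. (1995) for functions on $\mathbb R^m$. For $\mathbf r\in[1,\infty)^m$, define

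$$\Omega_n(\Psi,\mathbf r)=1+\sum_\alpha a_\alpha\min\{n,(\alpha\cdot\mathbf r)^2\}.$$

**Theorem 2** *Let $\mathbf r=(r_1,\dots,r_m)\in[1,\infty)^m$.*

1. *If $\mathcal V_{\mathbf x}(\mathcal K_j)\le r_j$ for all $j$, then every kernel operation satisfies*
$$\mathcal V_{\mathbf x}\big(\Psi(\mathcal K_1,\dots,\mathcal K_m)\big)^2\le CL^{18}\,\Omega_n(\Psi,\mathbf r).$$
2. *There are families $\mathcal K_j$ of rank-one kernels on $\mathbb N$ whose hereditary chaos complexity is at most $3r_j$ on every sample, and such that, for every $n$, every $\Psi$ and $\mathbf x=(1,\dots,n)$,*
$$\mathcal V_{\mathbf x}\big(\Psi(\mathcal K_1,\dots,\mathcal K_m)\big)^2\ge\tfrac1{17}\,\Omega_n(\Psi,\mathbf r).$$

Both theorems are proved in Section 4. The choice $\Psi=t_1\cdots t_m$ shows that Theorem 1 is optimal up to logarithms whenever the sum is at most $\sqrt n$. A composition of kernel operations is again a kernel operation, so the logarithmic factor in Theorem 2 is paid once, however deep the composition.

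### 2.2 Error Rates in Classification

Let $\phi$ be the hinge loss, $\mathcal R$ the misclassification probability, and $\mathcal R^\gamma_{\mathbf z}(f)$ the fraction of the sample with $y_if(x_i)<\gamma$. By Corollary 2 of Ying and Campbell (2010), with probability at least $1-\delta$,

$$\mathcal R(\operatorname{sgn}f_{\mathbf z})\le\mathcal R^\gamma_{\mathbf z}(f_{\mathbf z})+\frac{4\mathcal V_{\mathbf x}(\mathcal K)}{\gamma\sqrt{\lambda n}}+3\Big(\frac{\ln(2/\delta)}n\Big)^{1/2}.\tag{3}$$

We therefore call $\mathcal V_{\mathbf x}(\mathcal K)/\sqrt n$ the *rate* of $\mathcal K$. The following examples are proved in Section 5.

**Example 1** *Let $\mathcal F$ be any class of maps from $X$ to the unit sphere of a Hilbert space, and let $\mathcal K_{\rm lin}=\{\langle\Phi(x),\Phi(t)\rangle:\Phi\in\mathcal F\}$. For $S\ge1$, let $\mathcal K_S$ consist of the kernels*

$$\int_0^Se^{-\sigma\|\Phi(x)-\Phi(t)\|^2}\,d\mu(\sigma),$$

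*where $\Phi\in\mathcal F$ and $\mu$ is a probability measure on $[0,S]$. Then*

$$\mathcal V_{\mathbf x}(\mathcal K_S)\le CL^9S\,\mathcal V_{\mathbf x}(\mathcal K_{\rm lin}).$$

The representation, the radial kernel and the classifier may thus be learned jointly, with no additional dependence on the dimension or parametrization of $\Phi$. Rougher kernels behave differently.

**Example 2** *Let $m=1$, and suppose that $\sum_{k\ge t}a_k\asymp t^{-\beta}$ for $t\ge1$, where $0<\beta<2$. Let $3\le r\le\sqrt n$. Over all samples and families with $\mathcal V_{\mathbf x}(\mathcal K)\le r$, the worst rate of $\Psi(\mathcal K)$ is $(r/\sqrt n)^{\beta/2}$, up to powers of $L$ and constants depending on $\Psi$. For bounded $r$, this is $n^{-3/8}$ for the arc-cosine kernel of rectified linear units and $n^{-1/8}$ for that of threshold units.*

The last example has a learned linear map in every layer. Let $\|W\|_p$ be the Schatten $p$-norm, and write $K_x=K(x,\cdot)$.

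**Example 3** *Let $X$ be the unit ball of $\ell^2$ and $\mathcal K^{(0)}=\{\langle x,t\rangle\}$. Given $B_l\ge1$, let $\mathcal K^{(l)}$ consist of the kernels*

$$\exp\big(-\tfrac12\|W(K_x-K_t)\|^2\big),\qquad K\in\mathcal K^{(l-1)},\quad W:\mathcal H_K\to\ell^2,\quad\|W\|_4\le B_l.$$

*Then, for every depth $D$ and every sample,*

$$\mathcal V_{\mathbf x}(\mathcal K^{(D)})\le2\prod_{l\in\mathbb N_D}\big(CL^{19}B_l^2\big).$$

*Under the constraint $\|W\|_p\le B_1$ instead, some sample has*

$$\mathcal V_{\mathbf x}(\mathcal K^{(1)})\ge\tfrac18\min\{\sqrt n,\ B_1^2n^{1/2-2/p}\}.$$

At fixed depth, $p=4$ is therefore the largest exponent that gives the rate $n^{-1/2}$ up to logarithms.

## 3 Complexity Bounds by Unbiased Descriptions

We will multiply independent random approximations of functions. This section passes from Rademacher averages to such approximations and back. Describing a function by a short unbiased random message is the idea behind the approximate description length of Daniely and Granot (2019).

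Call $\mathcal G\subseteq[-1,1]^n$ *$r$-bounded* if $\mathbb E\sup_{u\in\mathcal G}\langle\varepsilon_I,u\rangle\le r\sqrt{|I|}$ for all $I\subseteq\mathbb N_n$. Let $\mathcal N_\infty$ denote covering numbers in the maximum norm.

**Lemma 1** *If $\mathcal G$ is $r$-bounded and $0<\delta\le1$, then*

$$\ln\mathcal N_\infty(\mathcal G,\delta)\le C(1+r^2/\delta^2)\ln^2(en/\delta).$$

**Proof:** If $I$ is shattered with margin $\delta/4$, then $\delta|I|/4\le r\sqrt{|I|}$. Hence $\operatorname{fat}_{\delta/4}(\mathcal G)\le16r^2/\delta^2$. Now use the bound $\ln\mathcal N_\infty(\mathcal G,\delta)\le C(1+\operatorname{fat}_{\delta/4}(\mathcal G))\ln^2(en/\delta)$ of Alon et al. (1997); see also Anthony and Bartlett (1999, Theorem 12.8). □

A *code* is a countable set of words $\omega$ with lengths $|\omega|\ge0$ such that $\sum_\omega e^{-|\omega|}\le1$. A finite product of codes is a code when lengths are added.

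**Lemma 2** *Let $r\ge1$ and $\sigma>0$. Suppose that $\mathcal G$ is $r$-bounded and $t\mathcal G\subseteq\mathcal G$ for $t\in[0,1]$. There are a code and a map $\omega\mapsto\hat u(\omega)\in\mathbb R^n$ such that, for every $a\ge0$ and $u\in a\mathcal G$, some random word satisfies*

$$\mathbb E\hat u=u,\qquad\max_i\operatorname{Var}(\hat u_i)\le\sigma^2,\qquad\mathbb E|\omega|\le Cr^2L^4(1+a^2/\sigma^2).$$

**Proof:** By scaling, assume $\sigma=1$. Let $\mathcal N_0=\{0\}$, and for $k\ge1$ let $\mathcal N_k$ be a minimal $2^{-k}$-cover of $\mathcal G$. Put

$$b_k=3\cdot2^{-k},\qquad H_k=k+\ln|\mathcal N_k|+\ln|\mathcal N_{k-1}|.$$

Every element of $\mathcal G$ is a sum $\sum_{k\ge1}\Delta_k$ with $\Delta_k\in\mathcal N_k-\mathcal N_{k-1}$ and $\|\Delta_k\|_\infty\le b_k$. Lemma 1 gives $H_k\le Cr^24^kL^2$ when $2^k\le n$, and a grid gives $H_k\le Cnk$ for all $k$. Consequently,

$$r_*:=\sum_{k\ge1}b_k\sqrt{H_k}\le CrL^2.$$

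A word consists of an integer $M\ge1$, a finite set $S\subset\mathbb N$, and vectors $\Delta_k\in\mathcal N_k-\mathcal N_{k-1}$ for $k\in S$. Its length is $M+1+\sum_{k\in S}H_k$. This is a code because $\sum_Me^{-M-1}\prod_k(1+e^{-k})\le1$. Decode the word as

$$\hat u=M\sum_{k\in S}\frac{\Delta_k}{\pi_k},\qquad\pi_k=\min\{1,M^2r_*b_k/\sqrt{H_k}\}.$$

Given $u\in a\mathcal G$, take $M=\max\{1,\lceil a\rceil\}$ and expand $u/M=\sum_k\Delta_k$. Include each $k$ in $S$ independently with probability $\pi_k$. Then $S$ is almost surely finite and $\mathbb E\hat u=u$. Moreover,

$$\operatorname{Var}(\hat u_i)\le M^2\sum_{k:\,\pi_k<1}b_k^2/\pi_k\le1,\qquad\mathbb E|\omega|\le M+1+M^2r_*^2.\qquad\square$$

**Lemma 3** *Fix a code, a random element $\xi$ and a map $\Gamma(\xi,\omega)\in\mathbb R^I$. Suppose that for every $h\in A\subseteq\mathbb R^I$ there is a random word, jointly distributed with $\xi$, such that $\mathbb E\Gamma=h$, $\mathbb E\|\Gamma\|^2\le V$ and $\mathbb E|\omega|\le J$. Then*

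$$\mathbb E\sup_{h\in A}\langle g,h\rangle^2\le4V(J+1).$$

**Proof:** With the convention $0/0=0$, set

$$Y(g,\xi)=\sum_\omega\exp\Big(\frac{\langle g,\Gamma(\xi,\omega)\rangle^2}{4\|\Gamma(\xi,\omega)\|^2}-|\omega|\Big).$$

Then $\mathbb E_gY\le\sqrt2$, and every word satisfies $\langle g,\Gamma\rangle^2\le4\|\Gamma\|^2(|\omega|+\ln(1+Y))$. By Cauchy–Schwarz, $\langle g,h\rangle^2\le4V(J+\mathbb E_\xi\ln(1+Y))$ for all $h\in A$. Finally, $\mathbb E\ln(1+Y)\le\ln(1+\sqrt2)<1$. □

## 4 Estimating the Chaos Complexity of Products

Put $r_j=\mathcal V_{\mathbf x}(\mathcal K_j)$, $r=\sum_jr_j$ and $p_j=r_j/r$. Replace the diagonal entries of all Gram matrices by one. This preserves positive semidefiniteness and changes no off-diagonal entry of a factor or a product. For Theorem 1 it suffices to prove

$$\mathbb E\sup_{K\in\mathcal K_1\cdots\mathcal K_m}\varepsilon^\top K\varepsilon\le CL^{18}r^2n,\tag{4}$$

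with $L^2$ in place of $L^{18}$ when $m=2$. Indeed, we can then apply (4) to each subsample and use (2). We may assume $r\le\sqrt n$, since (4) is trivial otherwise. In particular, $m\le\sqrt n$.

Write each $K_j$ as the Gram matrix of unit vectors $z_1^j,\dots,z_n^j\in\mathbb R^n$. Let $\mathcal G_j$ be the set of vectors $(\langle\theta,z_i^j\rangle)_{i\in\mathbb N_n}$, as $K_j$ ranges over $\mathcal K_j$ and $\theta$ over the unit ball. By (2),

$$\mathbb E\sup_{u\in\mathcal G_j}\langle\varepsilon_I,u\rangle^2\le r_j^2|I|,\tag{5}$$

so $\mathcal G_j$ is $r_j$-bounded. The product $K$ is the Gram matrix of the tensors $Z_i=\bigotimes_jz_i^j$. Let $\mathcal H$ be the set of all vectors

$$h=(\langle T,Z_i\rangle)_{i\in\mathbb N_n},\qquad\|T\|\le1,$$

over all choices of the factors. Then $\sup_K\varepsilon^\top K\varepsilon=\sup_{h\in\mathcal H}\langle\varepsilon,h\rangle^2$.

We use the contraction principle in the following form (Ledoux and Talagrand, 1991, Theorem 4.12). If $\varphi$ is 1-Lipschitz and $\varphi(0)=0$, then

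$$\mathbb E\sup_u\Big(\sum_i\varepsilon_i\varphi(u_i)\Big)^2\le4\,\mathbb E\sup_u\Big(\sum_i\varepsilon_iu_i\Big)^2.$$

The case of two factors shows the mechanism. A part of $T$ that is spread over $\nu$ directions costs a factor $\sqrt\nu$ in complexity, but its values are smaller by the same factor.

**Proof of Theorem 1 for $m=2$:** Take a singular value decomposition $T=\sum_a\lambda_ae_a\otimes e_a'$ with $\lambda_a$ nonincreasing. For $0\le l\le\log_2n$ put $s_l=\lambda_{2^l}$, so that $\sum_l2^ls_l^2\le2$. When $s_l>0$, draw independent signs $\eta_a$ and set

$$u_i=\sum_{2^l\le a<2^{l+1}}\eta_a\sqrt{\lambda_a/s_l}\,\langle e_a,z_i^1\rangle,\qquad v_i=\sum_{2^l\le a<2^{l+1}}\eta_a\sqrt{\lambda_a/s_l}\,\langle e_a',z_i^2\rangle.$$

This block of singular values contributes $s_l\mathbb E(u_iv_i)$ to $h_i$. Also $u\in2^{l/2}\mathcal G_1$ and $v\in2^{l/2}\mathcal G_2$.

By Hoeffding's inequality, $\|u\|_\infty,\|v\|_\infty\le\sqrt{8L}$ outside an event of probability at most $4ne^{-4L}$. Since $s_l|u_iv_i|\le\sqrt{2n}$, that event contributes at most $n^{-2}$ to each coordinate.

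Let $Y_l$ be the supremum of $|\sum_i\varepsilon_iu_iv_i|$ over all $u\in2^{l/2}\mathcal G_1$ and $v\in2^{l/2}\mathcal G_2$ that obey these uniform bounds. The identity $4u_iv_i=(u_i+v_i)^2-(u_i-v_i)^2$, contraction and (5) give $\mathbb EY_l^2\le CL2^lr^2n$. For every $h\in\mathcal H$,

$$|\langle\varepsilon,h\rangle|\le1+\sum_ls_lY_l\le1+\Big(2\sum_l2^{-l}Y_l^2\Big)^{1/2}.$$

The right side has second moment at most $CL^2r^2n$. □

Iterating this argument would lose a factor at each multiplication. To treat all factors at once, we first consider points whose features are close in most factors. For a tuple $(K_1,\dots,K_m)$ define

$$d(i,i')^2=\sum_j\big(1-\langle z_i^j,z_{i'}^j\rangle^2\big)=\frac12\sum_j\|z_i^j\otimes z_i^j-z_{i'}^j\otimes z_{i'}^j\|^2.$$

This is a pseudo-metric. Since $t^2\le e^{t^2-1}$, we have $|K_{ii'}|\le e^{-d(i,i')^2/2}$. In particular,

$$|K_{ii'}|\le n^{-2}\quad\text{whenever }d(i,i')>2\sqrt L.\tag{6}$$

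Set $\Lambda=200L^3$. Call the tuple *local on $I$* if some $o\in\mathbb N_n$ has $d(i,o)^2\le\Lambda$ for all $i\in I$.

**Proposition 1** *For $I\subseteq\mathbb N_n$, let $Y_I$ be the supremum of $g_I^\top Kg_I$ over all tuples that are local on $I$, or zero if there are none. Then $\mathbb EY_I\le CL^{15}r^2|I|$.*

**Proof:** Fix a tuple that is local on $I$, its center $o$, and $T$ with $\|T\|\le1$. We study $h_i=\langle T,Z_i\rangle$ for $i\in I$. An operator on one factor is extended to the tensor product by the identity on the other factors.

*Step 1: Truncation.* Let $Q_j$ be the orthogonal projection onto $(z_o^j)^\perp$, and let $N=\sum_jQ_j$. Locality says that $\sum_j\|Q_jz_i^j\|^2\le\Lambda$. Hence

$$\langle Z_i,e^NZ_i\rangle=\prod_j\big(1+(e-1)\|Q_jz_i^j\|^2\big)\le e^{2\Lambda}.$$

With $q=\lceil3\Lambda\rceil$, the component of $Z_i$ in the spectral subspace $\{N>q\}$ therefore has norm at most $n^{-1/2}$. At the cost of changing each $h_i$ by at most $n^{-1/2}$, we assume that $T$ lies in $\{N\le q\}$.

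*Step 2: Decomposition into levels.* For a tensor $T$, let $T_{(j)}z$ be the result of contracting its $j$th factor with $z$. Put $\Sigma_j=Q_jT_{(j)}^\top T_{(j)}Q_j$. Then

$$\sum_j\operatorname{trace}\Sigma_j=\langle T,NT\rangle\le q.$$

For $l\ge0$, let $P_{j,l}$ project onto the span of $z_o^j$ and the eigenvectors of $\Sigma_j$ with eigenvalue greater than $p_j4^{-l}$. These projections increase with $l$, commute with $Q_j$, and satisfy

$$\sum_jp_j\operatorname{rank}P_{j,l}\le1+q4^l.\tag{7}$$

For every orthogonal projection $R\preceq\mathrm{Id}-P_{j,l}$,

$$\|T_{(j)}Rz_i^j\|\le\sqrt{p_j}\,2^{-l}\|Q_jz_i^j\|.\tag{8}$$

Set $T^{0,1}=(\bigotimes_kP_{k,0})T$ and $T^{0,j}=0$ for $j>1$. For $l\ge1$, set

$$T^{l,j}=\Big[\Big(\bigotimes_{k<j}P_{k,l}\Big)\otimes(P_{j,l}-P_{j,l-1})\otimes\Big(\bigotimes_{k>j}P_{k,l-1}\Big)\Big]T.$$

These tensors have norm at most one and lie in $\{N\le q\}$. Their sum over all $j$ and all levels up to $l$ telescopes to $(\bigotimes_kP_{k,l})T$. Define

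$$S_{ij}^l=T^{l,j}_{(j)}z_i^j,\qquad h_i^l=\sum_j\langle T^{l,j},Z_i\rangle=\sum_j\Big\langle S_{ij}^l,\bigotimes_{k\ne j}z_i^k\Big\rangle.$$

For $l\ge1$, inequality (8) and Cauchy–Schwarz give

$$\sum_j\|S_{ij}^l\|\le2^{1-l}\sqrt\Lambda.\tag{9}$$

For $l=0$ this is immediate. The same telescoping, between $\bigotimes_kP_{k,l}$ and the identity, gives $|h_i-\sum_{l'\le l}h_i^{l'}|\le2^{-l}\sqrt\Lambda$. Thus $CL$ levels approximate each $h_i$ to within $n^{-1/2}$.

*Step 3: An unbiased description of one level.* Fix $l$, and write $P_k=P_{k,l}$ and $S_{ij}=S_{ij}^l$. Let $G_k$ be independent $q\times n$ matrices with independent $N(0,1/q)$ entries. Define $\Pi_k:\mathbb R^n\to\mathbb R^{q+1}$ by

$$\Pi_kz=\big(\langle z_o^k,z\rangle,\ G_kQ_kP_kz\big),$$

so that $\mathbb E\Pi_k^\top\Pi_k=P_k$. Write $\Pi_{-j}=\bigotimes_{k\ne j}\Pi_k$. Let $\xi_j$ be standard Gaussian vectors in $\bigotimes_{k\ne j}\mathbb R^{q+1}$, independent of each other and of the $G_k$. Put

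$$u_i^k=\Pi_kz_i^k,\qquad v_i^j=\langle\xi_j,\Pi_{-j}S_{ij}\rangle.$$

As a function of $i$, each of the $q+1$ coordinates of $u_i^k$ has the form $\langle\theta,z_i^k\rangle$. It therefore belongs to $\|\theta\|\mathcal G_k$. The expected values of $\|\theta\|^2$ for these coordinates sum to $\operatorname{rank}P_k$. Likewise, $v_i^j=\langle\theta_j,z_i^j\rangle$, where

$$\theta_j=(T^{l,j}_{(j)})^\top\Pi_{-j}^\top\xi_j,\qquad\mathbb E\|\theta_j\|^2\le\|T^{l,j}\|^2\le1.$$

Conditionally on $G$ and $\xi$, encode all these functions independently by Lemma 2. Use variance $p_k/(q+1)$ for each coordinate of $u^k$, and variance $p_j4^{-l}$ for $v^j$. The encodings of the $u^k$ do not use $\xi$. Since $r_k=p_kr$, inequality (7) bounds the expected total length by

$$Cr^2L^4\Big(q\sum_kp_k\operatorname{rank}P_k+4^l\sum_jp_j\Big)\le Cr^2L^4q^24^l.\tag{10}$$

From the decoded vectors, form

$$\Gamma_i=\sum_jU_{ij}\hat v_i^j,\qquad U_{ij}=\Big\langle\xi_j,\bigotimes_{k\ne j}\hat u_i^k\Big\rangle.$$

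This is a fixed function of $\xi$ and the words. It requires no further knowledge of the kernels, of $T$ or of $G$. Averaging first over the words, then over $\xi$, and then over $G$, we obtain

$$\mathbb E\Gamma_i=\sum_j\mathbb E\Big\langle\Pi_{-j}\bigotimes_{k\ne j}z_i^k,\ \Pi_{-j}S_{ij}\Big\rangle=h_i^l.$$

The last equality holds because $S_{ij}$ lies in the range of $\bigotimes_{k\ne j}P_k$.

*Step 4: The second moment.* We have $\mathbb EU_{ij}^2\le\prod_k(1+p_k)\le e$. Given $G$, $\xi$ and the $\hat u^k$, the errors $\hat v_i^j-v_i^j$ are centered and independent over $j$. Therefore

$$\mathbb E\Big(\sum_jU_{ij}(\hat v_i^j-v_i^j)\Big)^2\le e4^{-l}.\tag{11}$$

A standard Gaussian vector satisfies $\mathbb E\langle\xi,a\rangle^2\langle\xi,b\rangle^2\le3\|a\|^2\|b\|^2$. Averaging over $\xi_j$, then over the words, and then over the independent $G_k$, we get

$$\mathbb E(U_{ij}v_i^j)^2\le3\Big\langle S_{ij},\Big(\bigotimes_{k\ne j}M_k\Big)S_{ij}\Big\rangle,\qquad M_k=\mathbb E\big[(\|\Pi_kz_i^k\|^2+p_k)\Pi_k^\top\Pi_k\big].$$

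Let $w=Q_kP_kz_i^k$. The Gaussian fourth moment identity $\mathbb E[\|G_kw\|^2G_k^\top G_k]=\|w\|^2\mathrm{Id}+\frac2qww^\top$ gives

$$M_k=(\|P_kz_i^k\|^2+p_k)P_k+\tfrac2qww^\top\preceq(1+p_k)\big(\mathrm{Id}+\tfrac2qQ_k\big).$$

The tensor $S_{ij}$ lies in the subspace $\{\sum_{k\ne j}Q_k\le q\}$. On that subspace, $\bigotimes_{k\ne j}(\mathrm{Id}+\frac2qQ_k)$ has norm at most $(1+2/q)^q\le e^2$. Hence $\mathbb E(U_{ij}v_i^j)^2\le3e^3\|S_{ij}\|^2$. Minkowski's inequality, (9) and (11) now yield

$$\mathbb E\Gamma_i^2\le C\Lambda4^{-l}.\tag{12}$$

*Step 5: Summation.* In the product of (10) and (12), the level $l$ cancels. Lemma 3 gives

$$\mathbb E\sup\langle g_I,h^l\rangle^2\le Cr^2L^4q^2\Lambda|I|\le CL^{13}r^2|I|,$$

where the supremum runs over all local tuples and all $T$. The errors from Steps 1 and 2 contribute at most $2\|g_I\|$ to $|\langle g_I,h\rangle|$. Minkowski's inequality over the $CL$ levels completes the proof. □

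To remove locality we use the ball-growing decomposition of Awerbuch and Peleg (1990) and Linial and Saks (1993).

**Lemma 4** *Let $\Delta>0$. A pseudo-metric space with at most $n$ points can be partitioned into clusters, each within distance $\Delta\log_2n$ of one of its points. The clusters can be given at most $1+\log_2n$ colors so that clusters of equal color are more than $\Delta$ apart.*

**Proof:** Let $A$ be a working copy of the set of uncolored points. Pick a point of $A$, and take the least integer $k\ge0$ for which its closed ball of radius $(k+1)\Delta$ in $A$ has at most twice as many points as its closed ball of radius $k\Delta$. Then $k\le\log_2n$. Make the smaller ball a cluster, delete the larger ball from $A$, and continue until $A$ is empty.

The resulting clusters are more than $\Delta$ apart and contain at least half of the uncolored points. Give them a new color and repeat. □

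**Proof of Theorem 1:** We first construct a small family of approximate balls. The vectors $(d(i,o)^2/m)_{i\in\mathbb N_n}$, over all tuples and all $o$, form a $(4r/m)$-bounded set by contraction and (5). Apply Lemma 1 with $\delta=1/m$, and threshold the elements of the cover at $(4L+1)/m$. This gives a family $\mathcal S$ of subsets of $\mathbb N_n$ with $\ln|\mathcal S|\le Cr^2L^2$. For every tuple and every $o$, some $B\in\mathcal S$ satisfies

$$\{i:d(i,o)^2\le4L\}\subseteq B\subseteq\{i:d(i,o)^2\le6L\}.\tag{13}$$

Fix $h\in\mathcal H$ and a tuple that produces it. Choose $o_1,o_2,\dots$ successively, with $o_a$ maximizing $|h_i|$ outside $B_1\cup\dots\cup B_{a-1}$, and with $B_a$ given by (13) for $o_a$. The sets $D_a=B_a\setminus\bigcup_{b<a}B_b$ partition $\mathbb N_n$ after at most $n$ steps.

By (6), the Gram matrix of the $Z_{o_a}$ has norm at most 2, so $\sum_ah_{o_a}^2\le2$. The sequence $|h_{o_a}|$ is nonincreasing, and hence $h_i^2\le2/a$ on $D_a$. For $J_l=\bigcup_{2^l\le a<2^{l+1}}D_a$, it follows that

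$$\|h\mathbf 1_{J_l}\|^2\le2n2^{-l}.\tag{14}$$

Apply Lemma 4, with $\Delta=7\sqrt L$, to the centers $o_a$ with $2^l\le a<2^{l+1}$. For each cluster, call the union of the corresponding sets $D_a$ a *cell*. The tuple is local on each cell, because $(7\sqrt L\log_2n+\sqrt{6L})^2\le\Lambda$. Cells of equal color are more than $(7-2\sqrt6)\sqrt L>2\sqrt L$ apart.

Call this colored partition of $J_l$ the *configuration* of $h$ at level $l$. It is determined by the sets $B_a$ with $a<2^{l+1}$, together with the cluster labels and colors of the centers. The number $M_l$ of possible configurations therefore satisfies

$$\ln M_l\le2^{l+1}\ln(1+n^2|\mathcal S|)\le C2^lr^2L^2.\tag{15}$$

Fix a configuration $W$, and let $A_W$ be the set of vectors $h\mathbf 1_{J_l}$ arising from it. Let $I_c$ be the union of its cells of color $c$. For any $h$ with this configuration, (6) gives

$$\langle g_{I_c},h\rangle^2\le g_{I_c}^\top Kg_{I_c}\le\sum_{E\text{ of color }c}Y_E+\frac{\|g\|^2}n.$$

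The right side depends only on $W$ and $g$. Proposition 1 and Cauchy–Schwarz over the colors yield

$$\mathbb E\sup_{v\in A_W}\langle g,v\rangle\le\sum_c\big(CL^{15}r^2|I_c|+1\big)^{1/2}\le CL^8r\sqrt n.$$

By (14), this supremum is a Lipschitz function of $g$ with constant $(2n2^{-l})^{1/2}$. Gaussian concentration implies that the expected maximum of $M$ functions with Lipschitz constant $b$ exceeds their largest mean by at most $b\sqrt{2\ln M}$ (Boucheron et al., 2013, Theorems 2.5 and 5.5). Using (15),

$$\mathbb E\max_W\sup_{v\in A_W}\langle g,v\rangle\le CL^8r\sqrt n+CLr\sqrt n.$$

Summing over $0\le l\le\log_2n$ gives $\mathbb E\sup_{h\in\mathcal H}\langle g,h\rangle\le CL^9r\sqrt n$.

Since $\|h\|^2\le n$, the Gaussian Poincaré inequality bounds the variance of this supremum by $n$. Finally, $\mathcal H$ is symmetric, and Jensen's inequality gives $\mathbb E\sup_h\langle\varepsilon,h\rangle^2\le\frac\pi2\mathbb E\sup_h\langle g,h\rangle^2$. This proves (4). □

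**Proof of Theorem 2:** Let $\mathcal K^\alpha$ be the product family with $\alpha_j$ copies of $\mathcal K_j$. The triangle inequality and $\sum_\alpha a_\alpha=1$ give

$$\mathcal V_{\mathbf x}\big(\Psi(\mathcal K_1,\dots,\mathcal K_m)\big)^2\le\sum_\alpha a_\alpha\mathcal V_{\mathbf x}(\mathcal K^\alpha)^2.$$

For $\alpha=0$ the squared complexity is at most 3. Otherwise, by Theorem 1, it is at most $\min\{n,CL^{18}(\alpha\cdot\mathbf r)^2\}$. This proves the first assertion.

For the second, let $\mathcal K_j$ consist of the kernels $f(x)f(t)$ with $f=1-u$, where $u:\mathbb N\to[0,1]$ and $\|u\|_{\ell^2}\le r_j$. On any sample,

$$\Big|\sum_{i\in I}\varepsilon_if(x_i)\Big|\le\Big|\sum_{i\in I}\varepsilon_i\Big|+r_j\Big\|\sum_{i\in I}\varepsilon_ie_{x_i}\Big\|.$$

Thus $\mathcal Q_I(\mathcal K_j)\le2+2r_j^2$, and (2) gives $\mathcal V_{\mathbf x}(\mathcal K_j)\le3r_j$.

On $\mathbf x=(1,\dots,n)$, put $B=\{i:\varepsilon_i=-1\}$ and choose $f_j=1-\min\{1,r_j/\sqrt n\}\mathbf 1_B$. Then $\prod_jf_j^{\alpha_j}=1-b_\alpha\mathbf 1_B$, where $b_\alpha$ is deterministic and

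$$b_\alpha\ge\tfrac12\min\{1,\alpha\cdot\mathbf r/\sqrt n\}.$$

Since $\mathbb E\sum_i\varepsilon_i(1-b_\alpha\mathbf 1_B(i))=nb_\alpha/2$, Jensen's inequality gives

$$\mathcal Q_{\mathbb N_n}\big(\Psi(\mathcal K_1,\dots,\mathcal K_m)\big)\ge\frac1{16}\sum_\alpha a_\alpha\min\{n,(\alpha\cdot\mathbf r)^2\}.$$

Combine this with (2) and $\mathcal V_{\mathbf x}\ge1$. □

## 5 Deriving the Error Rates

**Proof of Example 1:** For $K(x,t)=\langle\Phi(x),\Phi(t)\rangle$ and $\Psi(t)=e^{2S(t-1)}$, we have

$$e^{-\sigma\|\Phi(x)-\Phi(t)\|^2}=\Psi\Big(1-\frac\sigma S+\frac\sigma SK(x,t)\Big).$$

The inner kernel lies in the convex hull of $\mathcal K_{\rm lin}\cup\{1\}$, whose complexity is at most $2\mathcal V_{\mathbf x}(\mathcal K_{\rm lin})$. The coefficients of $\Psi$ form a Poisson distribution with second moment $4S^2+2S$. Apply Theorem 2, and then take mixtures over $\sigma$. □

**Proof of Example 2:** Summation over dyadic blocks gives $\sum_ka_k\min\{1,k^2/t^2\}\asymp t^{-\beta}$ for $t\ge1$. Hence $\Omega_n(\Psi,r)\asymp n(r/\sqrt n)^\beta$. Use the first part of Theorem 2 with $r$ and the second with $r/3$.

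The arc-cosine kernels of Cho and Saul (2009) correspond to

$$\Psi_0(t)=\frac12+\frac{\arcsin t}\pi,\qquad\Psi_1(t)=\frac1\pi+\int_0^t\Psi_0(s)\,ds$$

for threshold and rectified linear units, respectively. Their nonzero coefficients have orders $k^{-3/2}$ and $k^{-5/2}$, so $\beta=1/2$ and $\beta=3/2$. □

**Proof of Example 3:** Let $r=\mathcal V_{\mathbf x}(\mathcal K^{(l-1)})$ and $k=\lceil B_l^2\rceil$. The operator $A=W^*W/k$ has Hilbert–Schmidt norm at most one. The kernel of layer $l$ equals $G^k$, where

$$G(x,t)=f(x)f(t)e^{\langle K_x,AK_t\rangle},\qquad f=e^{-F/2},\qquad F(x)=\langle K_x,AK_x\rangle\ge0.$$

We have $(\sum_{i\in I}\varepsilon_iF(x_i))^2\le\varepsilon_I^\top K^2\varepsilon_I$, where $K^2$ is the pointwise square. By Theorem 1 for two factors, contraction and (2), the kernels $f(x)f(t)$ have complexity at most $CLr$. By Theorem 2, the kernels $e^{K-1}$ have complexity at most $CL^9r$. The product of these two families therefore has complexity at most $CL^{10}r$.

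Since $A\preceq\mathrm{Id}$, the Schur product theorem shows that $G$ is dominated by $e\,f(x)f(t)e^{K(x,t)-1}$ in the positive semidefinite order. By (2), the kernels $G$ also have complexity at most $CL^{10}r$. They have unit diagonal, so Theorem 1 gives

$$\mathcal V_{\mathbf x}(\mathcal K^{(l)})\le CL^{19}kr.$$

Induction, starting from $\mathcal V_{\mathbf x}(\mathcal K^{(0)})\le2$, proves the upper bound.

For the lower bound, take $x_i=e_i$. Let $W$ be $B_1n^{-1/p}$ times the projection onto the span of $\{e_i:\varepsilon_i=-1\}$, so that $\|W\|_p\le B_1$. The function $h(x)=e^{-\|Wx\|^2/2}$ is the section of the resulting kernel at zero, and so has norm one. Moreover,

$$\mathbb E\sum_i\varepsilon_ih(x_i)=\frac n2\big(1-e^{-B_1^2n^{-2/p}/2}\big)\ge\frac n8\min\{1,B_1^2n^{-2/p}\}.$$

By (2), the left side is at most $\sqrt n\,\mathcal V_{\mathbf x}(\mathcal K^{(1)})$. □

## 6 Related Work and Discussion

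Srebro and Ben-David (2006) and Ying and Campbell (2010) bound the error of learned kernels through the pseudo-dimension. Lei and Ding (2014) refine the chaos estimates, and Cortes et al. (2010) treat finitely many base kernels. Strobl and Visweswaran (2013) apply the pseudo-dimension bound to layered kernels by counting their weights. These approaches require the kernels, or a set generating their convex hull, to have small entropy. Theorem 1 requires only that the factors have small chaos complexity. This is weaker: the kernels $\langle x,At\rangle$ with $0\preceq A\preceq\mathrm{Id}$ on the unit ball of $\ell^2$ have infinite pseudo-dimension, yet $\mathcal V_{\mathbf x}\le\sqrt3$ by (2).

The closest dimension-free method is that of Ying and Zhou (2007), which bounds the rate of a family by the square root of the Rademacher average of its sections $K(x,\cdot)$. Sections of products are products of sections, so scalar contraction applies. For factors of rate $n^{-1/2}$, this gives the rate $n^{-1/4}$ for the product. Theorem 1 gives $n^{-1/2}$ up to logarithms.

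Vector contraction and chain rules (Maurer, 2014, 2016; Chu and Raginsky, 2023) apply to general Lipschitz maps. They use an independent sign or Gaussian variable for each feature coordinate, and Maurer (2014) notes the resulting dependence on the intermediate dimension for two-layer kernel machines. Random Fourier features (Rahimi and Recht, 2007) with scalar contraction give a factor of order $\sqrt{S\nu}$ in Example 1 when $\Phi$ takes values in $\mathbb R^\nu$. Our factor $SL^9$ also holds for $\nu=\infty$.

For neural networks, Golowich et al. (2018) prove width-free bounds under Frobenius constraints and width-dependent lower bounds under Schatten $p$-norm constraints with $p>2$. Vardi et al. (2022) allow operator norm constraints for certain analytic activations. Example 3 locates the corresponding threshold for Gaussian kernel layers at $p=4$.

Besides the unbiased descriptions and the ball-growing lemma credited above, the proof borrows several ideas. Step 2 truncates the multilinear singular value decomposition of De Lathauwer et al. (2000), and Step 3 uses tensorized random projections as in Kar and Karnick (2012). Exposing variables of low influence linearly is reminiscent of Dinur et al. (2007). The concentration argument for a union of classes follows Maurer et al. (2014). The essential new point is the balance between (10) and (12), which removes the feature dimension. Localization then makes the dependence on the number of factors linear.

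## 7 Conclusion

Up to logarithms, the hereditary chaos complexity is subadditive under products. This determines the worst-case cost of every kernel operation and gives dimension-free bounds for kernels built on learned representations. Three questions remain open.

- We have not optimized the powers of $L$, and they are too large for numerical use. We do not know whether any logarithm is necessary in Theorem 1.
- The proof for two factors uses the chaos complexities of the full sample only. Can the maximum over subsamples be avoided for arbitrarily many factors?
- In Example 3, the logarithmic factor is paid at every learned linear layer. Can it be paid only once?
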